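# ON THE NUMBER OF COUNTERS NEEDED FOR AN OPTIMAL DEFENSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Swart and Richards found a counter machine strategy for the repeated Prisoner's Dilemma against which no counter machine is optimal. We ask which strategies have this property. All strategies are deterministic, the opponent is a pushdown automaton making one transition per round, and payoff is the long-run average. Two counters always suffice for an optimal defense. We show that one counter suffices exactly when a finite automaton does or the opponent has a "tell," a move which gives away the end of an optimal descent of its stack. When one counter does not suffice, neither does a full stack. The least number of counters needed (0, 1 or 2) is computable in polynomial time for counter machine opponents and is not computable for pushdown opponents. Whether a given counter machine is optimal is undecidable even against one fixed counter machine opponent.

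## 1. INTRODUCTION

Suppose X and Y play the Prisoner's Dilemma forever, each choosing in every round to cooperate (C) or defect (D). Figure 1 gives the payoffs to X, where $T>R>P>S$.

| | Y plays C | Y plays D |
|---|---|---|
| **X plays C** | $R$ | $S$ |
| **X plays D** | $T$ | $P$ |

Figure 1

Here are two strategies for Y, each using one counter.

**LENIENT:** When the counter is zero, defect, and set the counter to one whatever X does. While it is positive, cooperate. Add one for each C until X plays D, then subtract one for that D and for each later D. If X returns to C before the counter is zero, defect forever.

**STRICT:** The same, except that X must cooperate in the round in which the counter is zero. Otherwise defect forever.

Against either strategy X approaches the best average, $(R+T)/2$, by running Y's counter up and down to ever greater heights. Against LENIENT one counter is enough for this. X empties its own counter on the way up, refills it on the way down, and stops when it sees Y defect. Against STRICT that defection comes too late to be of use. X must know when to stop and must also remember how high it went.

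Swart and Richards [SWAR86] showed that every finite-state strategy has a finite-state optimal defense. Using a strategy much like STRICT, they also showed that a counter machine (CM) strategy need not have an optimal CM defense. LENIENT shows that a counter sometimes does succeed where finite memory fails. This raises three questions.

1) Which strategies have an optimal CM defense?
2) Can a stack succeed where a counter fails?
3) Can we decide from a description of Y how much memory is needed?

The difficulty is that X may use Y's memory as well as its own. Two counter machines playing each other can simulate a Turing machine, so their play need not have any simple form. Nevertheless, Theorem 2 shows that a pushdown defense succeeds only when a finite-state defense or the method used against LENIENT succeeds. This answers the first two questions for all pushdown opponents that make one transition per round. Theorems 3 and 4 answer the third, positively for CM opponents and negatively for pushdown opponents.

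The closest work since [SWAR86] is that of Chatterjee and Velner [CHAT17]. They solve one-player mean-payoff games on pushdown systems in polynomial time, using cycles and pumpable pairs of paths, and show that infinite memory may be needed. Section 3 reworks their analysis in the form we need, and we claim no novelty for the existence of an optimal defense or the computation of its value. Our concern is which kind of infinite memory is needed.

For parity objectives, pushdown games have pushdown winning strategies (Walukiewicz [WALU01]) and one-counter games have one-counter winning strategies (Fridman [FRID10]). At the other extreme, a computable strategy may have a best response but no computable one (Knoblauch [KNOB94]). Dargaj and Simonsen [DARG20] characterize the games in which this happens. We know of no earlier characterization of the opponents which have an optimal counter or pushdown defense.

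## 2. TERMINOLOGY

Except where the Prisoner's Dilemma is named, the game is any finite two-person game. Payoffs are rational. An *outcome* is a pair $(a,b)$ consisting of a move of X and a move of Y, and a *play* $\pi$ is an infinite word of outcomes. Rounds are numbered from 0, time $t$ is the moment before round $t$, and $\pi[s,t)$ is the word of rounds $s,\dots,t-1$. The *value* of a play is the limit of X's average payoff, if it exists. A defense is *optimal* if its play against Y has a value and no other defense has a larger one. This is the value optimality of [SWAR86].

A *pushdown strategy* has a finite set $Q$ of states and a stack with a permanent bottom marker $\bot$. It starts in a state $q_0$ with only $\bot$ on the stack. Its *head*, the pair consisting of the state and the top symbol, determines its move. The head and the other player's move determine the next state and one action: pop the top symbol, or replace it by one or two symbols. A *CM strategy* has just one stack symbol besides $\bot$. A *two-counter strategy* has two such stacks, and a *finite-state strategy* has none.

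We describe Y by the usual triple grammar [HOPC79]. It has *closed* symbols $[q,A,r]$ and *open* symbols $\langle q,A\rangle$. Suppose that from head $(q,A)$ the outcome $\sigma$ takes Y to state $q'$. The productions, for all states $r$ and $s$, are as follows.

- If $A$ is popped: $[q,A,q']\to\sigma$.
- If $A$ is replaced by $B$: $[q,A,r]\to\sigma[q',B,r]$ and $\langle q,A\rangle\to\sigma\langle q',B\rangle$.
- If $A$ is replaced by $BE$, with $B$ on top: $[q,A,r]\to\sigma[q',B,s][s,E,r]$, $\ \langle q,A\rangle\to\sigma\langle q',B\rangle$ and $\langle q,A\rangle\to\sigma[q',B,s]\langle s,E\rangle$.

The words of $[q,A,r]$ are those which, played from head $(q,A)$, first take the stack below its initial height in their last round, and end in state $r$. For open symbols, $H\Rightarrow^*\ell H'$ means that $\ell$ leads from head $H$ to head $H'$ without going below the initial height. We discard the closed symbols with no words, and then all symbols inaccessible from $\langle q_0,\bot\rangle$. The remaining open symbols are the heads of reachable configurations. In derivations, lower-case letters denote words of outcomes.

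Every play has a derivation tree with one node for each round $t$. If Y's stack is ever lower than it is at time $t$, let $\mathrm{end}(t)$ be the first such later time. Then node $t$ has a closed label, and its subtree consists of rounds $t,\dots,\mathrm{end}(t)-1$. Otherwise $t$ is a *stair* and has an open label. The stairs form the one infinite branch of the tree.

A *loop* is a word $\ell$ with $H\Rightarrow^+\ell H$ for some open $H$. Since X can steer Y to $H$ by some word $\alpha$, the play $\alpha\ell\ell\ell\cdots$ is possible. Let $G$ be the grammar consisting of the productions used in derivations of loops, and let $g$ be its number of symbols. If a closed symbol occurs in $G$, so do all derivations of its words, since they can be substituted into a loop.

Given a play, we fix a stair $t_0$ whose label labels infinitely many stairs. Every round from $t_0$ on then uses a production of $G$. From now on all derivations are in $G$.

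Let $\mu$ be the supremum of the average payoffs of loops. The *weight* $w$ of a word is its total payoff minus $\mu$ times its length. A *pump* is a derivation $N\Rightarrow^+uNv$ with $N$ closed, and its weight is $w(uv)$. A loop or pump is *free* if its weight is zero.

## 3. FINITE-STATE AND TWO-COUNTER DEFENSES

No loop has positive weight. For any pump at $N$ we can choose a derivation $H\Rightarrow^+xNzH$ and a word $y$ of $N$. Then

$$x\,u^n\,y\,v^n\,z \tag{1}$$

is a loop at $H$ for every $n\ge0$. Hence no pump has positive weight either.

For closed $N$ let $\varphi(N)$ be the greatest weight of a word of $N$. For open $H$ let $\varphi(H)$ be the greatest weight of a word $\ell$ such that $H\Rightarrow^*\ell H'$ for some $H'$. These maxima exist, because deleting loops and pumps never lowers the weight and leaves a tree of depth at most $g$.

The *slack* of a production $N\to\sigma N_1\cdots N_k$ is

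$$\varphi(N)-w(\sigma)-\varphi(N_1)-\cdots-\varphi(N_k),$$

which is nonnegative. A production is *tight* if its slack is zero. Let $\eta>0$ be a lower bound on the positive slacks.

Slacks telescope along a derivation. Thus a loop or pump is free exactly when all its productions are tight, and a word of a closed symbol has maximum weight exactly when its derivation is tight. Draw a *tight edge* from the left side of each tight production to each symbol on its right side. A cycle of tight edges yields a free loop or a free pump, by filling in the closed symbols beside it with words of maximum weight.

Call a round $t\ge t_0$ of a play a *sacrifice* if its production is not tight, and let $s(t)$ count the sacrifices before time $t$. Telescoping gives

$$w(\pi[0,t))\le O(1)-\eta\,s(t)\qquad\text{for every stair } t\ge t_0. \tag{2}$$

In particular, no defense has value greater than $\mu$.

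**Lemma 1.** Y has a free loop or a free pump.

*Proof:* Otherwise there is no cycle of tight edges. Take the derivation tree of any loop, and suppose $s$ of its productions are not tight. Then $s\ge1$. Deleting these nodes leaves at most $2s+1$ components. No label repeats along a downward path in a component, so each has fewer than $2^g$ nodes. The loop therefore has length at most $2^{g+2}s$ and weight at most $-\eta s$. So every loop has average at most $\mu-\eta/2^{g+2}$, contrary to the definition of $\mu$. □

**Theorem 1.** Every pushdown strategy Y has an optimal two-counter defense, of value $\mu$. The following are equivalent: Y has a free loop; Y has an optimal finite-state defense; some ultimately periodic play has value $\mu$.

*Proof:* If $\ell$ is a free loop, a finite-state defense can produce $\alpha\ell\ell\cdots$, which has value $\mu$.

Otherwise take a free pump. The words $x,u,y$ in (1) are nonempty. So is $v$, since otherwise $u$ would be a free loop. X steers Y to $H$ and plays the loops (1) for $n=1,2,3,\dots$. It moves $n$ from its first counter to its second during $u^n$, moves it back during $v^n$, and adds one. All these loops have the same weight. During the $n$th one the accumulated weight is $O(n)$ in absolute value and the time is of order $n^2$. So the value is $\mu$.

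Next let X be finite-state. Two stairs have the same label and the same state of X, and from the first of them the play is periodic. Finally, in any ultimately periodic play, two stairs in the periodic part have the same label and are congruent modulo the period. If the play has value $\mu$, the word between them is a free loop. □

## 4. COUNTER MACHINE DEFENSES

In (1) the word $v$ is repeated until Y's stack is back down, and then $z$ begins. X can do without a second counter if Y is the first to show the difference.

A *tell* consists of a free pump $N\Rightarrow^+uNv$ and a derivation $H\Rightarrow^+xNzH$ such that $v$ and $z$ first differ in Y's move alone. That is,

$$v=p\,(a,b)\,v',\qquad z=p\,(a,b')\,z',\qquad b\ne b'.$$

Notice that $z$ may be expensive, but it must lead back to $H$. A permanent punishment which prevents this does not count as a tell.

**Lemma 2.** If Y has a tell, then Y has an optimal CM defense.

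*Proof:* X steers Y to $H$ and then repeats the following routine, which begins with some number $n$ in its counter. It plays its part of $x$. While the counter is positive, it subtracts one and plays $u$. It plays $y$. It then plays $p$ and the move $a$, and adds one to the counter. If Y's move was $b$, it plays $v'$ and returns to $p$. If Y's move was $b'$, it plays $z'$ and the routine ends.

Since Y is deterministic, the routine produces the loop (1), and it leaves $n+1$ in the counter. The value is $\mu$ as in Theorem 1. □

For the converse we show that, in the absence of a tell, X cannot play long without either making a sacrifice or using up its own stack. A sacrifice at node $\nu$ may affect the play much later, when Y pops the corresponding symbol. We therefore *mark* round $\nu$ and, if $\nu$ is closed, also round $\mathrm{end}(\nu)-1$.

**Lemma 3.** Suppose Y has no tell, X is a pushdown strategy, and their play $\pi$ is not ultimately periodic. Then there is a $K>t_0$ such that for every $t\ge K$, either

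a) one of the rounds $t,\dots,t+K-1$ is marked, or

b) at one of the times $t+1,\dots,t+K$ the stack of X is lower than at time $t$.

*Proof:* Suppose not. For each $m>t_0$ choose $t_m\ge m$ at which both alternatives fail with $K=m$. Let $\pi_m$ be the suffix of $\pi$ beginning at $t_m$.

For $j\ge1$ let $d_j(m)$ be the number of rounds after $t_m$ until Y's stack is first $j$ below its height at $t_m$, or $\infty$ if this never happens. When $d_j(m)$ is finite, let $\nu_j(m)$ be the last time, no later than $t_m$, at which Y's stack is exactly $j-1$ below that height. This time exists and is later than $t_0$, because $t_0$ is a stair and heights change by at most one. It is a closed node with

$$\mathrm{end}(\nu_j(m))=t_m+d_j(m).$$

For $k>j$ the node $\nu_k(m)$, if defined, is a proper ancestor of $\nu_j(m)$.

By a diagonal argument, restrict $m$ to an infinite set along which the following hold.

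- The head of X at $t_m$ is constant.
- The words $\pi_m$ converge letter by letter to an infinite word $W$.
- For each $j$, the state of Y and its top $j$ symbols at $t_m$ (the whole stack, if shorter) are eventually constant.
- For each $j$, either $d_j(m)\to\infty$, or $d_j(m)$ is eventually a constant $d_j$ and the label of $\nu_j(m)$ is eventually a constant $N_j$.

We claim that $\pi_m=W$ for all large $m$. Since the times $t_m$ are unbounded, this makes $\pi$ ultimately periodic, which is a contradiction.

First, *no $\pi_m$ can first differ from $W$ in the move of X.* Suppose they agree on their first $i$ letters. Choose $m'>i$ so that $\pi_{m'}$ agrees with $W$ on $i+1$ letters. During the first $i$ rounds of $\pi_{m'}$ the stack of X does not fall below its height at $t_{m'}$. So the next move of X is determined by its head at $t_{m'}$ and the $i$ moves of Y. These are the same in $\pi_m$, and hence X makes the same next move there.

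For the moves of Y there are two cases.

*Case 1: $d_j(m)\to\infty$ for some $j$.* Repeat the argument just given with Y in place of X, using its state and top $j$ symbols in place of the head, and taking $d_j(m')>i$. For large $m$ it shows that $\pi_m$ cannot first differ from $W$ in Y's move either. So $\pi_m=W$.

*Case 2: all of $d_1<d_2<\cdots$ exist.* Some symbol $N$ equals $N_j$ for infinitely many $j$. Fix one such $j$, and let $k>j$ be any other.

Take $m'>d_k$ so large that the data for $j$ and $k$, and the first $d_k$ letters of $\pi_{m'}$, have their final values. Consider the path in the tree from $\nu_k(m')$ down to $\nu_j(m')$. The subtree of each node on this path has its last round between $t_{m'}+d_j-1$ and $t_{m'}+d_k-1$. Those rounds are unmarked, so every production on the path is tight. The subtrees to the right of the path consist of the rounds $t_{m'}+d_j,\dots,t_{m'}+d_k-1$. They too are tight, and they spell $W[d_j,d_k)$. Replacing the subtrees to the left of the path by tight ones gives a free pump

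$$N\Rightarrow^+u\,N\,W[d_j,d_k). \tag{3}$$

Now take any $m$ large enough that $d_j(m)=d_j$, the label of $\nu_j(m)$ is $N$, and $\pi_m$ agrees with $W$ on $d_j$ letters. Suppose that $\pi_m$ first differs from $W$ at position $i\ge d_j$. The difference is in Y's move alone. Choose $k$ as above with $d_k>i$, and choose a stair $t'>t_m+i$ with the same label $H$ as $t_0$. The tree of $\pi$ contains a derivation $H\Rightarrow^+xNzH$ with $z=\pi[t_m+d_j,t')$. Together with (3) this is a tell, contrary to hypothesis. So again $\pi_m=W$. □

**Theorem 2.** For a pushdown strategy Y the following are equivalent.

1) Y has an optimal pushdown defense.
2) Y has an optimal CM defense.
3) Y has a free loop or a tell.

*Proof:* By Theorem 1 and Lemma 2, (3) implies (2), and clearly (2) implies (1).

Suppose Y has neither a free loop nor a tell, and that X is an optimal pushdown defense. By Theorem 1 the play has value $\mu$ and is not ultimately periodic. Take $K$ from Lemma 3, and cut the play into pieces starting at time $K$. If the stack of X falls below its height at the start of a piece within $K$ rounds, end the piece there. Otherwise let the piece have $K$ rounds, in which case it contains a marked round.

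Suppose $k_1$ pieces of the first kind and $k_2$ of the second are complete at time $t$. Each piece of the first kind lowers the stack of X, and each of the second kind raises it by at most $K$. Hence

$$k_1\le Kk_2+O(1),\qquad t\le K(k_1+k_2)+O(1).$$

A sacrifice marks at most two rounds, neither earlier than itself. Therefore

$$s(t)\ge \frac{k_2}{2}\ge\frac{t}{2K(K+1)}-O(1).$$

By (2), the average payoff at stairs is eventually bounded away from $\mu$ from below, a contradiction. □

The theorem still holds if the defender may make finitely many extra transitions between rounds. From a given head, such a computation either pops the top symbol or stops with a fixed word in its place. Tabulating these results gives a machine which in each round pushes a bounded number of symbols and then only pops. Both proofs apply to it, with a different constant in the bound on $k_1$.

We return to the examples, which we divide into *sessions* beginning at zero counters. A session has the form

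$$(a,D)\,(C,C)^n\,(D,C)^{n+1}.$$

Its average is below $(R+T)/2$ and tends to that number as $n$ grows. A play with only finitely many sessions averages at most $R$. So $\mu=(R+T)/2$ and neither strategy has a free loop.

LENIENT has a tell, with $u=(C,C)$, $v=(D,C)$ and $z$ beginning $(D,D)$. It therefore needs exactly one counter.

For STRICT, the loops (1) of a free pump avoid the permanent punishment, since $\mu>P$. In unpunished play Y's move is determined by the current and previous moves of X. A tell would put both $vp(a,b)$ and $vp(a,b')$ into such loops, which is impossible. So STRICT needs two counters and has no optimal pushdown defense. The same argument, looking back two rounds, applies to the example of [SWAR86] and extends Theorem 3 of that paper to pushdown defenses.

## 5. DECIDING WHAT IS NEEDED

To find a tell we must find a common prefix of $v$ and $z$, and each of these words ranges over a context-free language. For counter machines the first language turns out to be regular whenever the question arises.

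**Lemma 4.** Let Y be a CM strategy with no free loop, and let $N\Rightarrow^+uNv$ be a free pump. Then during $v$ the counter never rises $|Q|$ above an earlier value taken during $v$.

*Proof:* Let $N=[q,A,r]$. Consider walks in the graph on $Q$ formed by the transitions for a positive counter. The *effect* of a walk is its net change to the counter. The words of $N$ are the walks from $q$ to $r$ of effect $-1$ whose proper prefixes have nonnegative effect.

We may assume $v$ is nonempty. Then $u$ is a closed walk at $q$ of effect $d>0$, and $v$ is a closed walk at $r$ of effect $-d$. Put

$$w'(f)=w(f)-\mathrm{effect}(f)\,w(u)/d,$$

so that $w'(u)=w'(v)=0$.

Let $f$ be any closed walk at $r$ with negative effect $-k$. Fix $L>|f|$ and a word $y$ of $N$. For every $n$, the walk $u^{nk+L}\,y\,f^{nd}\,v^L$ is a word of $N$, and its weight is $nd\,w'(f)+w(y)$. This is at most $\varphi(N)$, so $w'(f)\le0$.

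Suppose the counter rises by $|Q|$ during $v$. A state repeats among the first visits to the $|Q|+1$ levels of that rise. Hence $v=v_1cv_2$, where $c$ is a closed walk of effect $e>0$. The closed walks $v_1v_2$ and $v_1c^2v_2v^e$ both have negative effect, so $-w'(c)\le0$ and $w'(c)\le0$. It follows that the closed walk

$$v_1c^{d+1}v_2v^{e-1}$$

has effect zero and weight zero. X can reach $r$ with an arbitrarily large counter, so this walk can be played. Rotated to begin at its lowest counter value, it is a free loop, contrary to hypothesis. □

**Theorem 3.** Given a game and a CM strategy Y, the least number of counters in an optimal defense can be computed in polynomial time.

*Proof:* The grammar $G$ is obtained by reachability computations. The number $\mu$ is the least $\lambda$ for which there are numbers $\psi(N)$ satisfying

$$\psi(N)\ge\mathrm{payoff}(\sigma)-\lambda+\psi(N_1)+\cdots+\psi(N_k)$$

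for every production of $G$. Indeed, $\varphi$ is a solution for $\lambda=\mu$, and summing the inequalities over a loop shows that $\lambda$ is at least its average. So $\mu$ is found by linear programming. We then find $\varphi$ by dynamic programming over trees of depth at most $g$, using numbers of polynomial length.

There is a free loop exactly when there is a cycle of tight edges among open symbols. In that case the answer is 0. Otherwise, by Theorems 1 and 2, the answer is 1 if there is a tell and 2 if there is not.

Fix a closed symbol $N$, and let $V_N$ be the set of words $v$ occurring in free pumps at $N$. Such a word is obtained by following a closed walk of tight edges at $N$ backwards. Whenever the production used has a symbol $N'=[s,A,s']$ to the right of the one on the walk, we append any word of $N'$ of maximum weight.

By Lemma 4, these words of $N'$ are exactly the paths of maximum weight from $(s,1)$ to $(s',0)$ in the finite graph of configurations $Q\times\{0,\dots,|Q|\}$, with no edges leaving level 0. They are recognized by the subgraph of edges which lie on such paths. Substituting these subgraphs for the reversed tight edges in the strongly connected component of $N$ gives a nondeterministic finite automaton of polynomial size for $V_N$.

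Remove its useless states. For every transition on $(a,b)$, add transitions from the same state on all $(a,b')$ with $b'\ne b$. These lead to a new state which reads anything and is now the only accepting state. The result accepts the set $I_N$ of words which first differ from some member of $V_N$ in Y's move alone.

Finally, for each open $H$, add to $G$ the productions $H\to\varepsilon$ and $N\to\bullet$, where $\bullet$ is a new letter. There is a tell at $N$ and $H$ exactly when $H$ now derives a word $x\bullet z$ with $x$ a word of outcomes and $z\in I_N$. This is an emptiness test for the intersection of a context-free language and a regular language, which takes polynomial time. □

The test for a free loop works for any pushdown strategy. The test for a tell does not. The next proof uses the familiar device of checking a computation history with two pushdown machines (Hartmanis [HART67]). The additional problem is to arrange that the checking creates no free loop.

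**Theorem 4.** Fix any payoffs $T>R>P>S$ for the Prisoner's Dilemma. It is undecidable whether a given pushdown strategy has an optimal CM defense, or equivalently an optimal pushdown defense. The set of strategies which have one is recursively enumerable.

*Proof:* Enumerability follows from Theorem 2, since free loops are decidable and tells can be enumerated.

Let $M$ be a Turing machine with a one-way infinite tape whose initial state is not halting. Write its configurations as words over an alphabet $\Delta$, padded with blanks. We construct a strategy Y which has no free loop, and which has a tell exactly when $M$ halts on blank tape.

*Letters.* X will spell *plain* letters from $\Delta\cup\{\#,@\}$, barred copies of these, and the letters $\uparrow$, $\downarrow$ and $?$. Plain letters and $\uparrow$ have *charge* $-1$. Barred letters and $\downarrow$ have charge $+1$, and $?$ has charge 0.

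For a suitable $L$, encode the letters by distinct blocks of $2L$ moves, all beginning with C, so that a letter of charge $c$ has $L+c$ D's. Against cooperation such a block pays $L(R+T)+c(T-R)$. For a plain word $f$, let $\overline f$ be its reversal with all letters barred.

*The strategy.* Play is divided into sessions. Each begins with an *opening*, one round in which Y defects and X must cooperate. Y cooperates for the rest of the session, while X must spell

$$\uparrow^n\tau_1\cdots\tau_n\,\rho\qquad(n\ge0).$$

Each $\uparrow$ pushes a marker. Each $\tau_i$ is an *ordinary test*

$$f_1\,f_2\,\overline{f_2}\;?\;\overline{f_1}\downarrow,$$

where $f_1f_2$ is a nonempty plain word. Y pushes the plain letters, matches them against the barred ones, and pops one marker on $\downarrow$.

When no marker remains, X must spell a *final test*

$$\rho=f\,@\,h\;\overline{f'}\;?,$$

where, for some $k\ge1$,

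$$f=\#c_0\#c_1\cdots\#c_{k-1},\qquad f'=\#c'_1\cdots\#c'_{k-1}\,@\,c'_k.$$

Here $c_0$ must be an initial configuration, $h$ must be a halting configuration, and each $c'_i$ must be the successor of $c_{i-1}$ and have the same length. Y pushes $f$, *skips* $@h$ without touching its stack, and pops one symbol for each barred letter. It thus sees $f$ and $f'$ side by side in reverse, and can check the conditions in its finite control.

Final tests always exist, for instance with $k=1$. There is one in which $f'$ is a suffix of $f@h$ exactly when $M$ halts, since the suffix condition says that $c'_i=c_i$ for $1\le i<k$ and $c'_k=h$.

Y acts on its stack in the last round of each block, and it answers any violation by defecting forever. Its state determines its move and records the part of the current block already read. The state also records whether a final test is in progress, from the completion of the first letter of that test to the completion of its $?$.

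*There is no free loop.* Put $\mu_0=(R+T)/2$. In an unpunished play, the payoff of the first $t$ rounds is

$$\mu_0t-(T-R)(\text{height}+\text{letters skipped})-(\mu_0-S)(\text{openings})+O(1). \tag{4}$$

In an infinite unpunished play, at least one of the height, the number of letters skipped and the number of openings is unbounded. Applied to $\alpha\ell\ell\cdots$, this shows that every unpunished loop has average below $\mu_0$. Loops within the punishment average at most $P$. Sessions with large $n$ are loops with averages tending to $\mu_0$. So $\mu=\mu_0$ and no loop is free.

*If $M$ halts there is a tell.* Choose a final test $\rho$ with $f@h=\#c_0f'$. Then $\tau=\rho\,\overline{\#c_0}\downarrow$ is an ordinary test. Let $N=[q,A,r]$, where $A$ is the marker, $q$ is the state after $\uparrow$, and $r$ is the state after $\downarrow$. There is a free pump at $N$ in which $u$ spells $\uparrow$ and $v$ spells $\tau$.

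Let $H$ be the head at an opening. Let $x$ be an opening followed by $\uparrow$, and let $z$ consist of $\rho$, an opening, and $\rho$ again. Then $H\Rightarrow^+xNzH$. After their common prefix $\rho$, the word $v$ continues with $(C,C)$ and $z$ with $(C,D)$.

*If there is a tell then $M$ halts.* Take a tell at $N=[q,A,r]$, with common prefix $p$. Its loops (1) are unpunished, since $\mu>P$. They all have the same weight, so by (4) the word $v$ contains no opening. Hence Y cooperates throughout $v$, while in $z$ the prefix $p$ is followed by an opening.

Both $v$ and $z$ begin in state $r$. So $p$ is nonempty, and the same letters are completed during $p$ in both. In $z$ the last of these letters is the $?$ of a final test.

No final test is in progress in state $r$. If one were, the first $?$ completed in $v$ would be followed by a defection. Therefore all the letters $f@h\overline{f'}?$ of the final test in $z$ are completed during $p$.

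The same letters are accepted in $v$. They include no $\uparrow$ or $\downarrow$, so they belong to a single test. That test is ordinary, because Y cooperates after the $?$. In an ordinary test the barred letters retrace the plain ones, and $|f'|=|f|$. So $f'$ is a suffix of $f@h$, and $M$ halts. □

Finally, we show that Theorem 3 could not have been proved by trying candidate defenses one at a time. We use Minsky's encoding of two counters in one number [MINS67].

**Theorem 5.** It is undecidable whether a given CM strategy is an optimal defense against LENIENT.

*Proof:* Take a two-counter program started with empty counters. X represents counter values $i$ and $j$ after $k$ steps by $m=2^i3^j7^k$, and keeps the current instruction in its state.

In each session X empties its own counter while cooperating $m$ times, and then defects until it sees Y defect. In that stretch Y cooperates $m+1$ times. So X can put $m$ back in its counter and find $m$ modulo 6, which provides both zero tests.

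To execute an instruction, X cooperates $14m$, $21m$, $7m/2$, $7m/3$ or $7m$ times in the next session. It does this by subtracting one, two or three from its counter in each group of 7, 14 or 21 rounds, as appropriate. If the program halts, X instead increases $m$ by one in every later session. That defense has value $\mu$.

If the program never halts, $m$ at least doubles in each session. The last of the $m$ cooperations then occurs at time $O(m)$. Completed sessions have negative weight, so the accumulated weight at that time is at most $-m(T-R)/2$. Hence the play does not have value $\mu$. Thus X is optimal exactly when the program halts, which is undecidable. □
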